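\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}

\title{Efficient predictors for Gaussian processes with unknown monotone energy decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step prediction of a stationary Gaussian process with unknown spectrum is studied when the optimal error $\sigma_n$ for $n$ observations may tend to zero, possibly exponentially fast. A single predictor is constructed that differs from the optimal one by $o(\sigma_n)$ in probability, along a set of times of density one. This holds whenever the spectrum degenerates only at finitely many points and gaps, and has near them a bounded density that is monotone up to constant factors. The zeros may be arbitrarily deep. Further, Prony's extrapolation with a random order has error $\sigma_n^{1+o(1)}$ in probability, along all times, if the spectrum has a density that is piecewise monotone up to constant factors and $|\log\sigma_n|/\log^2n\to\infty$. Neither conclusion can hold for all spectra, whatever predictor is used.

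\emph{Index terms} --- Band-limited processes, deterministic processes, Prony's method, Szeg\H{o}--Kolmogorov theorem, universal prediction.

\emph{MSC 2020 classification:} 60G25, 62M20, 42C05, 94A29.
\end{abstract}

\section{Introduction}

This paper asks how much accuracy is lost in the prediction of a stationary Gaussian process if its spectrum is unknown. Let $\sigma_n$ be the smallest root mean square error of a forecast based on $n$ observations. By the Szeg\H{o}--Kolmogorov theorem, $\sigma_n\to0$ exactly when the spectral density $\phi$ satisfies $\int\log\phi=-\infty$. Such processes are called deterministic. The decay of $\sigma_n$ was studied in \cite{Ros,BGT,BKS}. It is at least exponential for band-limited processes. For $\phi=1/h$, where
\begin{equation}\label{h}
h(\om)=\exp\left(c\,|e^{i\om}+1|^{-q}\right),\qquad c>0,\quad q>1,
\end{equation}
the order of $|\log\sigma_n|$ is $n^{(q-1)/(q+1)}$ \cite{BKS}. The predictors behind these results are computed from the spectrum.

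Dokuchaev \cite{D12a,D12} took up the problem of predicting a deterministic process without knowing the shape of its spectral density. In \cite{D12}, he gave explicit causal filters with arbitrarily small error for processes whose energy on higher frequencies decays at the rate set by (\ref{h}). The error of these filters was not compared with $\sigma_n$.

The statistical literature does not supply this comparison either. There are predictors whose average squared error tends to $\lim\sigma_n^2$ for every ergodic Gaussian process \cite{GL,BBGO}. For a deterministic process, this gives no rate. The efficiency theory for fitted autoregressions \cite{Shi,JK} assumes that $\phi$ is bounded away from zero, and adaptive filtering of unknown recurrences \cite{Ost} concerns signals in white noise. The deterministic case is delicate because the tolerance shrinks with $n$. For example, overestimating a band edge by a fixed amount can multiply the error by a factor exponential in $n$.

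We show that, for a wide class of spectra, asymptotically nothing is lost (Theorem \ref{Th1}). One predictor, with no tuning parameters, reproduces the optimal forecast and the optimal prediction intervals up to $o(\sigma_n)$ in probability, outside a set of times of density zero. The class contains all non-deterministic processes. It also contains all processes with a bounded piecewise monotone spectral density, with any gaps and any rate of decay. To our knowledge, no such result was available for a nonparametric class of deterministic processes.

The predictor is a Bayes mixture, and the reduction of its risk to a code length is standard \cite{Dav,Bar}. The new point is that a monotone zero of any depth can be described by $o(n)$ bits, to the accuracy that matters for $n$ observations.

The mixture is an infinite sum, so we also study an elementary rule, Prony's extrapolation \cite{Hil}. We bound its error for every spectrum of infinite support. For piecewise monotone densities with $|\log\sigma_n|/\log^2n\to\infty$, it attains $\sigma_n$ on the logarithmic scale (Theorem \ref{Th2}). The proof is a Gaussian counterpart of P\'olya's estimate of Hankel determinants \cite{Pol}.

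Section \ref{secMain} contains the definitions and the two main theorems, and Section \ref{secProof} contains their proofs. Section \ref{secNoise} treats noise and shows that the restrictions on the spectrum cannot simply be dropped. Section \ref{secCon} lists what remains open.

\section{Definitions and main results}\label{secMain}

We identify the unit circle $\T$ with $[-\pi,\pi]$ through $z=e^{i\om}$. Throughout, $x(t)$ is a real stationary Gaussian process with zero mean. Its spectral measure $\rho$ is the even measure such that $\E x(s)x(t)=\int e^{i(s-t)\om}d\rho$. We write $d\rho=\phi\,d\om+d\rho_s$ with $\rho_s$ singular, and we always assume that $\rho$ has infinite support.

Then $x^n=(x(1),\dots,x(n))$ has a probability density $p^n_\rho$. Given $x^n$, the value $x(n+1)$ is normal with mean $x^*(n+1)$, the optimal forecast, and variance
\[
\sigma_n^2=\sigma_n^2(\rho)=\min\Big\{\int|P|^2d\rho:\ P\text{ a polynomial},\ \deg P\le n,\ P(0)=1\Big\}>0 .
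\]
Two nonnegative functions are \emph{comparable} if each is a.e.\ at most a constant multiple of the other. Piecewise monotone functions have finitely many pieces. The letter $C$ denotes absolute constants, and subscripts show any dependence on parameters.

\begin{definition}
A \emph{predictor} $g$ is a sequence of conditional probability densities $g_n(\cdot\,|\,x^n)$, $n\ge0$, for $x(n+1)$. Let $g^N(x^N)=\prod_{n<N}g_n(x(n+1)|x^n)$, and let
\[
R_N(\rho,g)=\E\log\frac{p^N_\rho(x^N)}{g^N(x^N)} .
\]
We say that $g$ is \emph{efficient} for $\rho$ if $R_N(\rho,g)=o(N)$.
\end{definition}

\begin{definition}\label{defM}
Let $\M$ be the class of spectral measures $\rho$ for which there is a finite set $E\subset\T$ with the following properties.
\begin{itemize}
\item[(a)] Each point outside $E$ has a neighborhood on which either $\rho$ vanishes or $\log\phi$ is integrable.
\item[(b)] Each point of $E$ has a neighborhood on which $\rho_s=0$, and in which $\phi$ is comparable, on each side of the point, to a bounded monotone function (possibly zero).
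\end{itemize}
\end{definition}

The case $E=\emptyset$ gives all non-deterministic processes. The class also contains every density comparable to a bounded piecewise monotone function. Examples are $1/h$, the density $\exp(-\exp(1/(\pi-|\om|)))$, and the indicator of a finite union of bands.

Let us construct the predictor. Take integers $L,M,J\ge1$, an integer $m$, and integers $0\le k_0\le\dots\le k_J\le M$ with $k_0<k_J$. Consider the function that equals
\[
e^{(m-j)/L}\quad\text{for}\quad \pi k_{j-1}/M\le|\om|<\pi k_j/M,\qquad j=1,\dots,J,
\]
and vanishes elsewhere. We call this function and its shift by $\pi$ \emph{staircases}. Each receives the weight
\[
W=c_0\,\big[LMJ(1+|m|)\big]^{-2}\binom{M+J+1}{J+1}^{-1}.
\]
The binomial coefficient bounds the number of choices of $(k_j)$. Hence $c_0$ can be chosen so that the weights of all descriptions sum to one. Set
\begin{equation}\label{mix}
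g^N=\sum_{r\ge1}2^{-r}\sum_{s_1,\dots,s_r}W(s_1)\cdots W(s_r)\,p^N_{s_1+\dots+s_r},
\end{equation}
where the $s_j$ run over staircases, regarded as spectral densities. The densities $g^N$ are consistent, so they define a predictor. Let $\widehat x_\alpha(n+1)$ be the $\alpha$-quantile of $g_n(\cdot|x^n)$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{Th1}
For the predictor (\ref{mix}) and every $\rho\in\M$, the following holds.
\begin{itemize}
\item[(i)] The predictor is efficient for $\rho$.
\item[(ii)] There is a set $\N$ of positive integers, of density one and depending on $\rho$, such that for every $\alpha\in(0,1)$
\[
\frac{\widehat x_\alpha(n+1)-x^*(n+1)}{\sigma_n}\to\Phi^{-1}(\alpha)\quad\text{in probability as }n\to\infty,\ n\in\N .
\]
In particular, $(x(n+1)-\widehat x_{1/2}(n+1))/\sigma_n$ is asymptotically standard normal along $\N$.
\item[(iii)] Fix $\e\in(0,1)$ and let $n'=\lceil(1-\e)n\rceil$. Let $\bar g_n$ be the average, over $n'\le m\le n$, of $g_m$ applied to the last $m$ observations. Then, along all $n$,
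\[
-\E\log\bar g_n(x(n+1)|x^n)\le\tfrac12\log(2\pi e\,\sigma_{n'}^2)+o(1).
\]
\end{itemize}
\end{theorem}

The first term on the right in (iii) is the loss of the optimal predictor that knows $\rho$ and uses $n'$ observations.

Next, let $H_d(y_1,\dots,y_{2d-1})=\det(y_{j+l-1})_{j,l=1}^d$. For $2d\le n$, \emph{Prony's forecast} of order $d$ is the solution $y$ of the linear equation
\[
H_{d+1}\big(x(n-2d+1),\dots,x(n),y\big)=0 .
\]
It continues the recurrence of order $d$ that fits the last $2d$ observations exactly. For $n\ge20$, let $b=\lceil n/\log n\rceil$ and $D=\lfloor n/2\rfloor+1-b$. Choose $d$ uniformly from $\{D,\dots,D+b-1\}$, independently of $x$. Let $e_n=x(n+1)-y$ be the resulting error.

\begin{theorem}\label{Th2}
\begin{itemize}
\item[(i)] Let $\rho(\T)=1$, and let $\rho^{(n)}$ be the convolution of $\rho$ with the uniform distribution on $[-n^{-3},n^{-3}]$. Then, for $n\ge20$,
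\[
\E\log e_n^2\le\Big(1-\frac3{\log n}\Big)\log\sigma_n^2(\rho^{(n)})+C\log^2n .
\]
\item[(ii)] Let $\rho_s=0$, let $\phi$ be comparable to a piecewise monotone function, and let $|\log\sigma_n|/\log^2n\to\infty$. Then
\[
\E\left|\frac{\log|e_n|}{\log\sigma_n}-1\right|\to0\quad\text{as}\quad n\to\infty .
\]
\end{itemize}
\end{theorem}

The condition on $\sigma_n$ in (ii) holds whenever $\int h\,d\rho<\infty$, which is the assumption made for Gaussian processes in \cite{D12}. Indeed, $-\log\sigma_n$ is then at least of order $n^{(q-1)/(q+1)}$ by \cite[Theorem 9]{BKS}.

\section{Proofs}\label{secProof}

For a finite measure $\mu$ with infinite support, let $T_n(\mu)=(\int e^{i(s-t)\om}d\mu)_{s,t=1}^n$ and $D_n(\mu)=\det T_n(\mu)$. Both increase with $\mu$. Functions are identified with the measures having these densities. Let $\Delta=\prod_{j<l}(z_l-z_j)$, where $z_j=e^{i\om_j}$. We use the classical identities (see \cite{Sim,Sze})
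\begin{equation}\label{heine}
D_n(\mu)=\prod_{j<n}\sigma_j^2(\mu)=\frac1{n!}\int|\Delta|^2\,d\mu(\om_1)\cdots d\mu(\om_n).
\end{equation}
After normalization, the last integrand defines a law $\mathbf P_\mu$ of $n$ random points. The expected number of these points in a set $U$ is $\int_UK_n^\mu d\mu$, where
\[
K_n^\mu(\om)=\max\Big\{|P(e^{i\om})|^2:\ \deg P<n,\ \int|P|^2d\mu=1\Big\}.
\]
The divergence between two Gaussian laws is $d_n(\rho,\mu)=\int p_\rho^n\log(p^n_\rho/p^n_\mu)$. It satisfies
\begin{equation}\label{KL}
2d_n(\rho,\mu)=\operatorname{tr}\big(T_n(\mu)^{-1}T_n(\rho)\big)-n+\log\frac{D_n(\mu)}{D_n(\rho)},
\end{equation}
and the trace equals $\int K_n^\mu d\rho$.

The first lemma collects standard polynomial inequalities.

\begin{lemma}\label{Lpol}
Let $I$ be an arc of length $\ell\le1$, let $\deg P\le n$ with $n\ge1$, and let $A=\ell^{-1}\int_I|P|^2d\om$.
\begin{itemize}
\item[(i)] At the midpoint of $I$, $|P|^2\le CnA$.
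\item[(ii)] For $1\le|z|\le2$, $|P(z)|^2\le Cn^2\exp\big(Cn\sqrt{\operatorname{dist}(z,I)/\ell}\,\big)A$.
\end{itemize}
\end{lemma}

\emph{Proof of Lemma \ref{Lpol}.} Let $I=[-\ell/2,\ell/2]$ and $y=\sin(\om/2)/\sin(\ell/4)$. Splitting into even and odd parts in $\om$ gives
\[
P(e^{i\om})=P_1(y)+\cos(\om/2)P_2(y).
\]
Here $P_1,P_2$ are polynomials of degree at most $2n$, $P_2$ is odd, and $\int_{-1}^1(|P_1|^2+|P_2|^2)dy\le CA$. Expand them in Legendre polynomials $L_j$ and apply the Cauchy--Schwarz inequality. Statement (i) follows from $L_j(0)^2\le C/(j+1)$. Statement (ii) follows from Bernstein's bound
\[
|L_j(y)|\le|y+\sqrt{y^2-1}|^j\le\exp\big(Cj\sqrt{\operatorname{dist}(y,[-1,1])}\big),
\]
since $\operatorname{dist}(y,[-1,1])\le C\operatorname{dist}(z,I)/\ell$. $\Box$

\begin{lemma}\label{Lapp}
For $\rho\in\M$ and $\e>0$, there is an even, bounded, piecewise monotone spectral density $\psi$ such that $d_n(\rho,\psi)\le\e n$ for all large $n$.
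\end{lemma}

\emph{Proof of Lemma \ref{Lapp}.} We may assume that $E=-E$. On each component of $\T\setminus E$, either $\rho$ vanishes or $\log\phi$ is locally integrable. Fix a closed arc $I_0$, of length at most one, inside a component of the second kind.

Let $U$ be the open $w$-neighborhood of $E$, and let $F=\operatorname{supp}\rho\setminus U$. Take $w<1$ so small that $I_0\subset F$, and that the $2w$-neighborhoods of the points of $E$ are disjoint and satisfy (b). Then $F$ is a finite union of closed arcs, $\log\phi$ is integrable on $F$, and $\rho_s$ is carried by the interior of $F$.

Let $\chi$ be an even positive trigonometric polynomial with $\chi\le2$ outside $F$. On $U$, let $\psi$ be given by the monotone functions from (b), chosen symmetrically. Let $\psi=\chi$ on $F$ and $\psi=0$ elsewhere. We will choose $w$ first and $\chi$ second.

The functions $\phi$ and $\psi$ vanish on the same set, up to a null set. By (\ref{heine}) and Jensen's inequality for $\mathbf P_\psi$,
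\[
\log\frac{D_n(\rho)}{D_n(\psi)}\ge\log\frac{D_n(\phi)}{D_n(\psi)}\ge\int\log(\phi/\psi)\,K_n^\psi\psi\,d\om .
\]
With $f(u)=u-1-\log u\ge0$, formula (\ref{KL}) now gives
\begin{equation}\label{fbound}
2d_n(\rho,\psi)\le\int f(\phi/\psi)K_n^\psi\psi\,d\om+\int K_n^\psi d\rho_s .
\end{equation}

Let us estimate the integral over $U$. There, $f(\phi/\psi)$ is bounded by a constant independent of $w$ and $\chi$. Lemma \ref{Lpol}(ii), the inequality $|P(0)|\le\max_\T|P|$, and (\ref{heine}) give $D_n(\mathbf 1_{I_0})\ge e^{-C_0n^2}$, where $C_0$ depends only on $I_0$. Hence
\[
D_n(\psi)\ge(\min\chi)^ne^{-C_0n^2}.
\]
Fix $\beta>0$. If an arc of length $2w$ contains at least $\beta n$ of the points $\om_j$, then $|\Delta|^2\le2^{n^2}w^{\beta^2n^2/2}$ for large $n$. Choose $w$ so that $2e^{C_0}w^{\beta^2/2}<1$. For each arc of $U$, the $\mathbf P_\psi$-probability of this event then tends to zero, whatever the fixed $\chi$ is. Therefore
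\[
\int_UK_n^\psi\psi\,d\om\le|E|(\beta+o(1))n .
\]
For small $\beta$, the contribution of $U$ to (\ref{fbound}) is at most $\e n$ for large $n$. We now fix $w$.

Let us estimate the remaining terms. At points of $U$ within $w/2$ of $F$, the function $\psi$ is bounded below, since it is monotone and a.e.\ positive on the relevant side of the point of $E$. So $\chi\le C_{\rho,w}\psi$ on the $w/2$-neighborhood of $F$. Write $\chi=|B|^2$ on $\T$, where $B$ is a polynomial of degree $d$. Lemma \ref{Lpol}(i), applied to $PB$ on arcs of length $w$, gives
\[
K_n^\psi\le C_{\rho,w}\,(n+d)/\chi\quad\text{on }F .
\]
It remains to show that the choice of $\chi$ can make
\[
\int_Ff(\phi/\chi)\,d\om+\int\chi^{-1}d\rho_s
\]
arbitrarily small.

For $\Lambda>1$, let $\chi_\Lambda=1$ outside $F$, and let $\chi_\Lambda=\Lambda$ on an even null subset of $F$ that carries $\rho_s$. On the rest of $F$, let $\chi_\Lambda$ be $\phi$ truncated to $[1/\Lambda,\Lambda]$. With $\chi_\Lambda$ in place of $\chi$, both integrals tend to zero as $\Lambda\to\infty$, since $f(\phi/\chi_\Lambda)\le\phi+|\log\phi|$ a.e.\ on $F$.

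By Lusin's theorem, $\chi_\Lambda$ is a limit, a.e.\ for $d\om+d\rho_s$, of even continuous functions that take values in $[1/\Lambda,\Lambda]$ and equal one outside $F$. These are uniform limits of cosine polynomials. Dominated convergence gives the required $\chi$. $\Box$

\medskip
The next lemma is the main step.

\begin{lemma}\label{Lcode}
Let $0\le a<a'\le\pi$. Let $\psi$ be an even function that is bounded, positive and monotone on $(a,a')$ and vanishes on the rest of $[0,\pi]$. For every $\e>0$ and all large $n$, there is a staircase $s$ with $s\ge\psi$ a.e.\ and
\[
\log\frac{D_n(s)}{D_n(\psi)}\le\e n,\qquad\log\frac1{W(s)}\le\e n .
\]
\end{lemma}

\emph{Proof of Lemma \ref{Lcode}.} A shift by $\pi$ preserves $D_n$, so we may assume that $\psi$ is nonincreasing on $(a,a')$. All functions below are extended evenly. Fix an integer $L\ge\max(2,4/\e)$. The number $\gamma>0$ will be chosen last.

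\emph{Removing the deepest levels.} Let $\psi_1=\max(\psi,e^{-\gamma n})$ on $(a,a')$, and $\psi_1=0$ elsewhere. Put $\ell=\min(1,(a'-a)/2)$, and apply Lemma \ref{Lpol}(ii) to the arc $[a'-\delta-\ell,a'-\delta]$ with a small fixed $\delta>0$. Since $\psi$ is bounded below on $(a,a'-\delta]$, we get
\[
\int_a^{a'}|P|^2d\om\le C_{\psi,\gamma}\,e^{\gamma n/2}\int_a^{a'}|P|^2\psi\,d\om,\qquad\deg P<n .
\]
The same holds on $(-a',-a)$. Hence $T_n(\psi_1)\le(1+C_{\psi,\gamma}e^{-\gamma n/2})T_n(\psi)$, and $\log(D_n(\psi_1)/D_n(\psi))\to0$.

\emph{Rounding the values.} On $(a,a')$, round $\psi_1$ up to an integer power of $e^{1/L}$, and call the result $\psi_2$. Then $D_n(\psi_2)\le e^{n/L}D_n(\psi_1)$.

The limit $\psi(a+)$ is finite and positive. Therefore, for large $n$, the function $\psi_2$ takes its largest value $e^{(m-1)/L}$ on an interval $(a,a+2r)$, where $m$ and $r>0$ depend only on $\psi$ and $L$. Its positive values are among $e^{(m-j)/L}$, $1\le j\le J$, with $J=\gamma Ln+O(1)$. Up to endpoints, the level sets $\{\psi_2\ge e^{(m-j)/L}\}$ in $[0,\pi]$ are intervals $(a,a_j)$ with $a_j\ge a+2r$.

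\emph{Rounding the jumps.} Let $\tau=1/(Ln)$ and $M=\lceil\pi/(r\tau)\rceil$. Round each interval $(a,a_j)$ outward to the grid of step $\pi/M$. This gives a staircase $s\ge\psi_2$. Set
\[
V(\om)=(1-\tau)\om+\tau(a+r),\qquad0<\om\le\pi,
\]
and extend $V$ as an odd function. This map is injective. It moves each point of $(0,\pi]$ outside $(a,a+2r)$ by at least $r\tau$ toward $a+r$. So it sends each rounded interval into the closure of the original one, and $s\le\psi_2\circ V$ a.e.

We claim that
\begin{equation}\label{chord}
|e^{iV(\om)}-e^{iV(\om')}|\ge(1-\tau)\,|e^{i\om}-e^{i\om'}| .
\end{equation}
If $\om$ and $\om'$ have the same sign, the chord on the right is $2\sin u$ with $u=|\om-\om'|/2$, and $V$ replaces $u$ by $(1-\tau)u$. If the signs differ, it is $2\sin u$ with $u=(|\om|+|\om'|)/2$, and $V$ replaces $u$ by $(1-\tau)u+\tau(a+r)$. In both cases, (\ref{chord}) follows because the sine is concave and nonnegative on $[0,\pi]$.

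Changing variables by $V$ in (\ref{heine}), we obtain
\[
D_n(s)\le D_n(\psi_2\circ V)\le(1-\tau)^{-n(n-1)-n}D_n(\psi_2)\le e^{2n/L}D_n(\psi_2).
\]
Thus $\log(D_n(s)/D_n(\psi))\le3n/L+o(1)\le\e n$ for large $n$.

Finally, $J/n\to\gamma L$ and $M/n\to\pi L/r$. The inequality $\binom uv\le(eu/v)^v$ gives
\[
\limsup_{n\to\infty}\frac1n\log\frac1{W(s)}\le\gamma L\log\Big(e+\frac{e\pi}{r\gamma}\Big).
\]
This is less than $\e$ for small $\gamma$. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th1}.} Take $\psi$ from Lemma \ref{Lapp}. Write it a.e.\ as a sum $\psi^1+\dots+\psi^r$ of functions of the kind considered in Lemma \ref{Lcode}. Apply that lemma to each of them with $\e/r$ in place of $\e$. We obtain staircases $s_j\ge\psi^j$. Let $s=s_1+\dots+s_r$.

For matrices $A>0$ and $G\ge0$, the ratio
\[
\det(A+G)/\det A=\det(I+G^{1/2}A^{-1}G^{1/2})
\]
decreases as $A$ increases. Replacing the $\psi^j$ by the $s_j$ one at a time, we get
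\[
\log\frac{D_n(s)}{D_n(\psi)}\le\sum_j\log\frac{D_n(s_j)}{D_n(\psi^j)}\le\e n .
\]
Also, $T_n(s)^{-1}\le T_n(\psi)^{-1}$. Hence (\ref{KL}) gives $d_n(\rho,s)\le d_n(\rho,\psi)+\e n/2$. Keeping one term in (\ref{mix}), we find that, for large $n$,
\[
R_n(\rho,g)\le d_n(\rho,s)+r\log2+\sum_j\log\frac1{W(s_j)}\le3\e n .
\]
This proves statement (i).

Let $r_n$ be the expected divergence of $g_n(\cdot|x^n)$ from the true conditional law of $x(n+1)$. Then $r_n\ge0$ and $\sum_{n<N}r_n=R_N=o(N)$. So $r_n\to0$ along a set $\N$ of density one. By Pinsker's inequality, the total variation distance between the two conditional laws tends to zero in probability along $\N$. After subtracting $x^*(n+1)$ and dividing by $\sigma_n$, the true law is standard normal. Since $\Phi$ is continuous and strictly increasing, the quantiles converge. This proves (ii).

By convexity and stationarity, the left side of (iii) is at most the average of $\frac12\log(2\pi e\sigma_m^2)+r_m$ over $n'\le m\le n$. Here $\sigma_m\le\sigma_{n'}$, and the average of $r_m$ is at most $R_{n+1}/(\e n)\to0$. This proves (iii). $\Box$

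\medskip
We turn to Prony's forecast. Write $H_d=H_d(x^{2d-1})$, and let
\[
Z_d=\frac1{d!}\int|\Delta|^4\,d\rho(\om_1)\cdots d\rho(\om_d)>0 .
\]

\begin{lemma}\label{Lhank}
For $d\ge1$, we have $H_d\ne0$ a.s.\ and $|\E\log H_d^2-\log Z_d|\le Cd\log(2d)$. For every monic polynomial $Q$ of degree $d$,
\[
Z_{d+1}\le(d+1)^3Z_d\int|Q|^4d\rho .
\]
\end{lemma}

\emph{Proof of Lemma \ref{Lhank}.} Let $x'$ be an independent copy of $x$, and let $\zeta=(x+ix')/\sqrt2$. Wick's formula gives
\[
\E\Big|\sum c_{t_1\dots t_d}\,\zeta(t_1)\cdots\zeta(t_d)\Big|^2=d!\int|G|^2d\rho^{\otimes d},
\]
where $G$ is the average of $\sum c_{t_1\dots t_d}z_1^{t_1}\cdots z_d^{t_d}$ over all permutations of the variables. For the Hankel determinant, assign $z_j$ to row $j$. The resulting polynomial is $\Delta\prod_jz_j^j$, and its average is $z_1\cdots z_d\,\Delta^2/d!$. Thus $\E|H_d(\zeta^{2d-1})|^2=Z_d$.

Express $x^{2d-1}$ linearly through a standard normal vector $\xi$ of the same length. Then $H_d=\sum_{|\alpha|=d}c_\alpha\xi^\alpha$, and the identity just proved says that $Z_d=\sum c_\alpha^2\,\alpha!$. This is the squared norm of the projection of $H_d$ on the Hermite polynomials of degree $d$. There are at most $8^d$ monomials, and $\E\xi^{2\alpha}\le(2d)^d$. Therefore
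\[
Z_d\le\E H_d^2\le(16d)^dZ_d .
\]

The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $Y$ of degree at most $k$ in a standard normal vector satisfies
\[
\mathbf P(|Y|\le u\,\E|Y|)\le Ck\,u^{1/k},\qquad u>0 .
\]
Apply it to $Y=H_d^2$ with $u=e^{-v}$, and integrate the bound $\min(1,Cde^{-v/(2d)})$ over $v>0$. This gives $\E\log H_d^2\ge\log\E H_d^2-Cd\log(2d)$. Jensen's inequality gives $\E\log H_d^2\le\log\E H_d^2$. The first statement follows.

In the Vandermonde determinant of order $d+1$, replace the row $(z_j^d)$ by $(Q(z_j))$, which does not change its value. Expansion along this row gives
\[
|\Delta|^4\le(d+1)^3\sum_j|Q(z_j)|^4|\Delta_j|^4,
\]
where $\Delta_j$ omits $z_j$. Integration proves the second statement. $\Box$

\begin{lemma}\label{Lroot}
Let $\rho(\T)=1$, $n\ge20$, $1\le D\le n/2$, and $\lambda=2D/(n+1)$. There is a monic polynomial $Q$ of degree $D$ such that
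\[
\int|Q|^4d\rho\le n^C\sigma_n(\rho^{(n)})^{2\lambda}.
\]
\end{lemma}

\emph{Proof of Lemma \ref{Lroot}.} Let $P$ attain the minimum that defines $\sigma_n(\rho^{(n)})$. It has real coefficients and no zeros in the closed unit disc \cite{Sim}. The polynomial
\[
S(z)=P(z)+z^{n+1}P(1/z)
\]
is monic of degree $n+1$, and $\int|S|^2d\rho^{(n)}\le4\sigma_n^2(\rho^{(n)})$. Its zeros lie on $\T$, because $z^{n+1}P(1/z)/P(z)$ is a Blaschke product of degree $n+1$.

Number these zeros by increasing argument. Let $Q$ be the monic polynomial whose zeros are those with numbers $\lceil j(n+1)/D\rceil$, $j=1,\dots,D$. The zero counting function of $Q$ differs by at most one from $\lambda/2$ times that of $S$, and the total masses agree. For $|z|=1+n^{-6}$, the function $\om\mapsto\log|z-e^{i\om}|$ has total variation at most $C\log n$. Integration by parts gives
\[
|Q(z)|\le n^C|S(z)|^{\lambda/2},\qquad|z|=1+n^{-6}.
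\]

Take $z=(1+n^{-6})e^{i\om}$. Then $|Q(e^{i\om})|\le|Q(z)|$, since the zeros of $Q$ lie on $\T$. Let $A(\om)$ be the average of $|S|^2$ over $[\om-n^{-3},\om+n^{-3}]$. Lemma \ref{Lpol}(ii) gives $|S(z)|^2\le Cn^2A(\om)$. Hence $|Q(e^{i\om})|^4\le n^CA(\om)^\lambda$. Since $\lambda\le1$ and $\int A\,d\rho=\int|S|^2d\rho^{(n)}$, Jensen's inequality completes the proof. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th2}.} The determinant $H_{d+1}$ is affine in its last argument. So the error of the forecast of order $d$ equals
\[
\frac{H_{d+1}(x(n-2d+1),\dots,x(n+1))}{H_d(x(n-2d+1),\dots,x(n-1))}.
\]
By stationarity, the expected logarithms telescope when we average over $d$:
\[
\E\log e_n^2=b^{-1}\big(\E\log H_{D+b}^2-\E\log H_D^2\big).
\]
Take $Q$ from Lemma \ref{Lroot}, and apply Lemma \ref{Lhank} with the polynomials $z^{d-D}Q$. We obtain
\[
\E\log e_n^2\le\log\int|Q|^4d\rho+\frac{Cn\log n}{b}\le\lambda\log\sigma_n^2(\rho^{(n)})+C\log^2n .
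\]
Here $\lambda\ge1-2b/n\ge1-3/\log n$ and $\sigma_n(\rho^{(n)})\le1$. This proves (i).

To prove (ii), we may assume that $\rho(\T)=1$. Let $\psi$ be one monotone piece of the comparison function. Suppose that it is positive and nonincreasing on $(a,a')$; the other case is symmetric. For large $n$ and $\om\in(a,a')$, let $I_\om=[\om-1/n,\om]$ if $\om\ge a+1/n$, and $I_\om=[a,a+1/n]$ otherwise.

If $\deg P\le n$, Lemma \ref{Lpol}(ii) bounds $|P|^2$ on $[\om-n^{-3},\om+n^{-3}]$ by $Cn^3\int_{I_\om}|P|^2$. Moreover,
\[
\int_a^{a'}\psi(\om)\mathbf 1_{I_\om}(u)\,d\om\le C_\psi\,\psi(u),\qquad a<u<a' .
\]
For $u>a+1/n$, this follows from monotonicity. For the other $u$, it holds because $\psi$ is integrable and bounded below near $a$. Summing over the pieces, we get $\int|P|^2d\rho^{(n)}\le C_\rho n^3\int|P|^2d\rho$. Hence $\sigma_n^2(\rho^{(n)})\le C_\rho n^3\sigma_n^2$, and (i) yields
\[
\E\log(e_n^2/\sigma_n^2)\le\frac{6|\log\sigma_n|}{\log n}+C_\rho\log^2n=o(|\log\sigma_n|).
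\]
Given $x^n$ and $d$, the variable $e_n/\sigma_n$ is normal with variance one. So the negative part of $\log(e_n^2/\sigma_n^2)$ has bounded expectation. Thus $\E|\log(e_n^2/\sigma_n^2)|=o(|\log\sigma_n|)$, which is (ii). $\Box$

\section{On the loss of efficiency caused by noise contamination}\label{secNoise}

The class $\M$ is closed under addition. Indeed, local integrability of $\log\phi$ survives the addition of any spectral measure. Also, on one side of a point, two bounded monotone functions either both tend to zero, in which case their sum is monotone, or have a sum that is comparable to a constant near the point.

Hence the predictor (\ref{mix}) remains efficient for the observed process if independent Gaussian noise from $\M$, such as white noise, is added. The noise level need not be known.

Noise concentrated near single frequencies behaves differently. One harmonic of unknown frequency outside the band, however weak, already rules out efficiency.

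\begin{theorem}\label{Th3}
\begin{itemize}
\item[(i)] Let $g$ be any predictor. Let $\rho_0$ be a spectral measure with infinite support in $[-a,a]$, where $a<\pi$, and let $\nu>0$. For a.e.\ $\theta\in(a,\pi)$, the predictor $g$ is not efficient for $\rho_0+\nu(\delta_\theta+\delta_{-\theta})$.
\item[(ii)] For any predictor $g$ and any $h$ of the form (\ref{h}), there is a spectral density $\phi$, positive and infinitely differentiable on $(-\pi,\pi)$, such that $\int\phi h\,d\om<\infty$ and $\limsup R_N(\phi,g)/N=\infty$.
\item[(iii)] Let $\widehat x(n+1)$ be any measurable forecasts based on $x^n$, possibly randomized. There are a discrete spectral measure with infinite support in $[-1,1]$ and a set $\N$ of upper density at least $1/3$ such that
\[
\limsup_{n\in\N}\frac{\log|x(n+1)-\widehat x(n+1)|}{\log\sigma_n}\le0\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

By (ii), the energy decay condition of \cite{D12} cannot replace condition (b) of Definition \ref{defM}. By (iii), no forecast attains the optimal rate for all band-limited spectra, even on the logarithmic scale.

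\medskip
\emph{Proof of Theorem \ref{Th3}.} We start with a counting argument of the type used by Rissanen \cite{Ris}. A polynomial $P=\sum P_jz^j$ acts on sequences by $(Px)(t)=\sum P_jx(t-j)$. For $\theta=(\theta_1,\dots,\theta_k)$, put
\[
S_\theta(z)=\prod_j(1-2z\cos\theta_j+z^2),\qquad\rho_\theta=\rho_0+\nu\sum_j(\delta_{\theta_j}+\delta_{-\theta_j}).
\]
Fix $a'\in(a,\pi)$, and let $\kappa=\log(\sin(a'/2)/\sin(a/2))>0$. Let $\Theta$ be a product of $k$ disjoint closed intervals in $[a',\pi)$. We claim that
\begin{equation}\label{low}
\limsup_{n\to\infty}R_n(\rho_\theta,g)/n\ge k\kappa\quad\text{for a.e.\ }\theta\in\Theta .
\end{equation}

Let $A(z)=\big((1-z)/(2\sin(a/2))\big)^{n-4k}$. Then $|A|\le1$ on $[-a,a]$, and $|A|\ge e^{\kappa(n-4k)}$ at the frequencies $\pm\theta_j$. Let $\widehat\theta$ be a measurable minimizer, over $\theta'\in\Theta$, of the norm of the vector
\[
\big((AS_{\theta'}x)(t)\big)_{n-2k<t\le n}.
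\]
This vector depends only on $x^n$.

The component of $x$ with spectrum $\rho_0$ contributes to this norm at most a variable $\Xi_n$, which does not depend on $\theta'$ and is bounded in probability. The harmonics contribute zero at $\theta'=\theta$, and hence at most $2\Xi_n$ at $\theta'=\widehat\theta$.

On the other hand, $|S_{\theta'}(e^{i\theta_j})|\ge c_\Theta|\theta_j-\theta_j'|$ with $c_\Theta>0$, and the Vandermonde matrix of the points $e^{\pm i\theta_j}$ has a uniformly bounded inverse. So the harmonics contribute at least a constant multiple of $e^{\kappa n}|\theta'-\theta|$ times their smallest amplitude. This amplitude is a.s.\ positive, and its law depends on neither $n$ nor $\theta$. Therefore the event
\[
G_n=\{|\widehat\theta-\theta|\le ne^{-\kappa n}\}
\]
has probability tending to one, uniformly in $\theta$.

Suppose that (\ref{low}) fails. Then there are $\eta>0$ and a set $B\subset\Theta$ of positive measure on which $R_n\le(k\kappa-\eta)n$ for all $n$ beyond a common bound. Let $\theta$ be uniform on $B$. If $x^n$ were independent of $\theta$, with density $g^n$, then $G_n$ would have probability $O(n^ke^{-k\kappa n})$. The divergence of this product law from the true joint law is the average of $R_n$ over $B$. By the data processing inequality for $G_n$, it is at least $(1-o(1))k\kappa n$. This contradiction proves (\ref{low}). The case $k=1$ gives (i).

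Let us prove (ii). The quantity $R_N(\rho,g)$ is lower semicontinuous in $T_N(\rho)$. So a strict lower bound for it survives if atoms are replaced by narrow enough bumps of the same mass. It also survives the addition of any spectral measure whose mass is below some positive tolerance.

Start with a nonzero smooth spectral density $\phi_0$ compactly supported in $(-\pi,\pi)$. At step $j$, choose $a\in[\pi-1/j,\pi)$ such that $[-a,a]$ contains the support of $\phi_{j-1}$. Choose $a'$, then $k$ with $k\kappa>j$, and then a small $\nu$. By (\ref{low}) with $\rho_0=\phi_{j-1}$, there are $\theta$ and $N_j\ge j$ such that $R_{N_j}(\rho_\theta,g)>jN_j$.

Keeping this inequality, replace the atoms by symmetric smooth bumps compactly supported in $\{a<|\om|<\pi\}$. Then add a small even smooth function $u_j\ge0$, compactly supported in $(-\pi,\pi)$ and positive on $[-a,a]$. Call the result $\phi_j$. We take $\nu$ and $u_j$ so small that
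\[
\|u_j\|_{C^j}\le2^{-j},\qquad\int(\phi_j-\phi_{j-1})h\,d\om\le2^{-j},
\]
and that the added mass is at most $2^{-j}$ times each earlier tolerance. Then $\phi=\lim\phi_j$ has the required properties.

Let us prove (iii). Consider
\[
y(t)=k^{-1/2}\sum_{j=1}^k(a_j\cos\theta_jt+b_j\sin\theta_jt),
\]
where $a_j,b_j$ are standard normal, $\theta_j$ are uniform on $(0,1)$, and all are independent. We first show that $y^{3k}$ has a density. As in the symmetric form of Prony's method \cite{Hil}, the relation $S_\theta y=0$ reads
\[
y(t+k)+y(t-k)+\sum_{l=0}^{k-1}c_l\big(y(t+l)+y(t-l)\big)=0,\qquad k<t\le2k,
\]
where the $c_l$ determine $S_\theta$. Up to a constant, the matrix of this system for $(c_l)$ is the product of
\[
(a_j\cos\theta_jt+b_j\sin\theta_jt)_{t,j}\quad\text{and}\quad(\cos l\theta_j)_{j,l}.
\]
For distinct $\theta_j$, the second factor is invertible. The determinant of the first is a polynomial in $(a_j,b_j)$ that is nonzero at $a_j=1$, $b_j=i$. So, on a nonempty open set of real parameters, $y^{3k}$ determines the parameters up to order. By the constant rank theorem, the Jacobian of the analytic map from the parameters to $y^{3k}$ is not identically zero. It is then nonzero a.e., and $y^{3k}$ has a density.

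For any measurable functions $f_n$, the set
\[
\big\{v\in[-B,B]^{3k}:\ |v_{n+1}-f_n(v_1,\dots,v_n)|\le\delta\text{ for some }n<3k\big\}
\]
has volume at most $6k\delta(2B)^{3k-1}$. Take independent processes $y_j$ of the above form with $k_j=j!$. It follows that there are $\delta_j\in(0,1)$ with the following property. For any forecasts of $y_j$, all errors at the times $n<3k_j$ exceed $\delta_j$ with probability at least $1-2^{-j}$.

Let $x=\sum_j\e_jy_j$, where $\e_1=1$ and $0<\e_{j+1}\le\e_j/2$. Condition on all components other than $y_j$ and on the randomization. We see that all errors of $\widehat x$ at the times $n<3k_j$ exceed $\e_j\delta_j$ with probability at least $1-2^{-j}$.

Given the frequencies, $x$ is stationary and Gaussian. Let $m_j=k_1+\dots+k_j$. The product of the polynomials $S_\theta$ of the first $j$ components annihilates these components. It has degree $2m_j$ and is bounded by $4^{m_j}$ on $\T$. Hence
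\[
\sigma_n\le2\cdot4^{m_j}\e_{j+1}\quad\text{for }n\ge2m_j .
\]
Choose $\e_{j+1}$ so that the right side is at most $(\e_j\delta_j)^j$. The set $\N=\bigcup_j[2m_j,3k_j)$ has upper density at least $1/3$, since $m_j/k_j\to1$. By the Borel--Cantelli lemma and Fubini's theorem, (iii) holds for almost every choice of the frequencies. $\Box$

\section{Concluding remarks}\label{secCon}

\begin{itemize}
\item[(i)] The conclusion of Theorem \ref{Th1}(ii) is convergence in probability along a set of density one. We have not proved convergence in mean square. We also do not know whether some predictor avoids the exceptional times for all $\rho\in\M$. Theorems \ref{Th1}(iii) and \ref{Th2} hold along all times, with weaker comparisons.

\item[(ii)] The expectation of $\log p_s^N(x^N)$ depends only on the covariances of $x$. So the proof of Theorem \ref{Th1}(i) gives
\[
-\E\log g^N(x^N)\le\tfrac12\sum_{n<N}\log(2\pi e\sigma_n^2)+o(N)
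\]
for every wide-sense stationary process with zero mean and $\rho\in\M$, Gaussian or not. In this case, $\sigma_n$ is the error of the best linear forecast.

\item[(iii)] The term $o(N)$ depends on $\rho$. Its minimax order over monotone densities with the decay (\ref{h}) is left open.

\item[(iv)] Prony's forecast requires one linear system of order at most $n/2$, but Theorem \ref{Th2} establishes its optimality only on the logarithmic scale, and in exact arithmetic. It would be useful to find a predictor of similar cost that has the properties in Theorem \ref{Th1}.
\end{itemize}

\end{document}
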